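\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On the Sum Rate of Gaussian Superposition Coding in a 2 $\times$ 2 Interference Network: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 2 $\times$ 2 interference network carries 6 messages, one from each transmitter to each non-empty set of receivers. Sridhar and Bhashyam determined which of them suffice to maximize the sum rate of the Gaussian network within a Han-Kobayashi type region, with Gaussian codebooks and no time sharing. We derive their results for low, mixed, and strong interference from a single chain rule inequality, without evaluating the sum rate bounds. Their remaining 2-message results follow from the monotonicity of one fraction, with no appeal to a capacity converse. Within the same region, this argument shows that 2 messages suffice in the entire very strong interference regime.
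\end{abstract}

\section{Introduction}
In the interference network (IN) of Carleial \cite{carleial}, a transmitter may address a separate message to every non-empty set of receivers. With two transmitters and two receivers there are 6 messages. The interference channel (IC) keeps 2 of them, and the $X$ channel keeps 4. The message splitting of Han and Kobayashi \cite{HK}, applied to the $X$ channel in \cite{KSE}, gives an achievable region for all 6.

Sridhar and Bhashyam \cite{SB} studied the sum rate in this region for the Gaussian IN, with Gaussian codebooks and no time sharing. Their main result is that at most 4 messages are needed in every interference regime, and only 2 under mixed interference. Their proof starts from explicit formulas for four sum rate bounds. Low interference then takes three different algebraic comparisons, mixed interference takes a fourth, and strong interference takes a change of variables. For two sub-regions in which 2 messages suffice, they invoke the sum capacity theorem of \cite{AV} (see \cite{HCJ} for the $X$ channel). Later work bounds the sum capacity of the $X$ channel under mixed interference \cite{KB}. We know of no other proof of the classification in \cite{SB}.

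This paper has two contributions. (1) We replace all four comparisons, and the change of variables, by one inequality (Lemma \ref{lem}). The idea is to look at the channel that remains once a receiver has removed everything it decodes. Only two signals are left. Those that favor this receiver are louder there, and the others are quieter. Hence the receiver gains more by decoding the former than any of the four bounds can charge for it. (2) We prove the results for the two sub-regions directly, under weaker conditions on the gains. Theorems \ref{th1}--\ref{th3} are numbered as in \cite{SB}, and the proofs use only basic properties of mutual information.

All our statements concern the achievable region, and not the sum capacity.\footnote{We follow the arXiv version of \cite{SB}. The conference version has an additional sum capacity claim, whose proof contains an error \cite[Remark 3]{KB}. The arXiv version omits that theorem.}

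\section{The Discrete Memoryless IN}
Transmitter $Tx_i$ has a direct private message $U_i$ for $Rx_i$, a common message $V_i$ for both receivers, and a cross private message $W_i$ for the other receiver. The same letters denote the auxiliary random variables carrying these messages, which we call \emph{layers}. The receivers decode
\[
M_1=\{U_1,V_1,V_2,W_2\},\qquad M_2=\{U_2,V_1,V_2,W_1\}.
\]
Write $V=\{V_1,V_2\}=M_1\cap M_2$.

Fix a distribution $Z$ under which the six layers are independent given a time sharing variable $Q$, and the input $X_i$ is a function of $(U_i,V_i,W_i,Q)$. Let $Y_j$ be the output at $Rx_j$. Every mutual information below is conditioned on $Q$, which we omit from the notation. The region $\mathcal{R}(Z)$ consists of the non-negative rate tuples with
\begin{equation}
\sum_{s\in A}R_s\le I(A;Y_j|M_j\setminus A),\quad A\subseteq M_j,\ j=1,2.
\label{region}
\end{equation}

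We use independence in the following standard form. If $B\subseteq B'$ are sets of layers disjoint from $A$, then
\begin{equation}
I(A;Y_j|B)\le I(A;Y_j|B'),
\label{cond}
\end{equation}
because the two sides equal $I(A;Y_j,B)$ and $I(A;Y_j,B')$.

\section{Achievable Sum Rate}
Let $S$ be the sum of the six rates. For $B_1\subseteq V$ and $B_2=V\setminus B_1$, put
\begin{equation}
T=I(M_1;Y_1|B_1)+I(M_2;Y_2|B_2).
\label{T}
\end{equation}
The choices $B_1=V,\ \emptyset,\ \{V_1\},\ \{V_2\}$ give, in this order, the bounds $T_1,T_2,T_3,T_4$ of \cite{SB}.

\begin{theorem}\label{th1}
The maximum of $S$ over $\mathcal{R}(Z)$ is $\min\{T_1,T_2,T_3,T_4\}$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

In \cite{SB} this is stated as an upper bound, and other groupings of the constraints are shown to be redundant. We exhibit a tuple attaining the bound instead, since attainment is what turns a comparison of bounds into a comparison of sum rates. The construction decodes the common layers first, as is classical for the IC \cite{HK}, \cite[Prop.~1]{MMJ}. The theorem is also an instance of polymatroid intersection \cite{Edmonds}, which we do not use.

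\section{Gaussian Interference Network (GIN)}
The GIN has outputs
\[
Y_1=X_1+h_2X_2+Z_1,\qquad Y_2=h_1X_1+X_2+Z_2,
\]
with $N(0,1)$ noises $Z_1,Z_2$ and power constraints $P_1,P_2$. As in \cite{SB}, $Q$ is constant and $X_i=U_i+V_i+W_i$. The layers are independent zero-mean Gaussians with variances $\alpha_iP_i$, $\beta_iP_i$, $\gamma_iP_i$, where $\alpha_i+\beta_i+\gamma_i=1$. The union of the regions (\ref{region}) over all such power splits is $\mathcal{R}_{GIN}$. It depends only on the squares of the gains, so we take $h_1,h_2\ge0$.

Let $C(x)=\frac12\log_2(1+x)$. For disjoint sets of layers $A$ and $B$,
\begin{equation}
I(A;Y_j|B)=C\left(\frac{s}{1+n}\right),
\label{snr}
\end{equation}
where $s$ is the power received at $Rx_j$ from $A$, and $n$ is the power received there from the layers outside $A\cup B$.

Let $S^*$ be the largest sum rate in $\mathcal{R}_{GIN}$. By Theorem \ref{th1}, it is the maximum of the continuous function $\min_i T_i$ over the power splits. A set of messages \emph{suffices} if $S^*$ is attained with zero power, and hence zero rate, on all the others.

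\section{Achievable Sum Rates in the GIN}
Table \ref{tab} lists the results. It implies every row of \cite[Table I]{SB}.

\begin{table}[ht]
\caption{Messages that Suffice in $\mathcal{R}_{GIN}$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
\bfseries Interference & \bfseries Condition & \bfseries Messages\\
\hline
Mixed & $h_2\le1\le h_1$ & $U_2,W_1$\\\cline{2-3}
 & $h_1\le1\le h_2$ & $U_1,W_2$\\
\hline
Low & $h_1,h_2\le1$ & $U_1,V_1,U_2,V_2$\\\cline{2-3}
 & (\ref{vw}) & $U_1,U_2$\\
\hline
Strong, very strong & $h_1,h_2\ge1$ & $W_1,V_1,W_2,V_2$\\
\hline
Very strong & (\ref{vs}) & $W_1,W_2$\\
\hline
\end{tabular}
\end{table}

Say that a layer \emph{favors} a receiver if its channel gain to that receiver is at least its gain to the other one. Each receiver $Rx_k$ treats the two layers outside $M_k$ as noise. These are $W_1,U_2$ for $k=1$, and $U_1,W_2$ for $k=2$.

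\begin{lemma}\label{lem}
In the GIN, let $L$ be a set of layers outside $M_k$. Suppose that the layers in $L$ favor $Rx_k$, and that any other layer outside $M_k$ favors the other receiver. Then, for either $j\in\{1,2\}$, adding $L$ to both $M_k$ and $B_j$ does not decrease the expression (\ref{T}).
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

The regimes below differ only in the choice of $L$.

\subsection{Mixed Interference}
\begin{theorem}\label{th2}
\begin{enumerate}
\item If $h_2\le1\le h_1$, then $U_2,W_1$ suffice and $S^*=C(h_1^2P_1+P_2)$.
\item If $h_1\le1\le h_2$, then $U_1,W_2$ suffice and $S^*=C(P_1+h_2^2P_2)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appC}. As in \cite{SB}, statement (1) needs only the bound $T_1$.
\end{IEEEproof}

\subsection{Low Interference}
\begin{theorem}\label{th3}
Let $h_1,h_2\le1$.
\begin{enumerate}
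\item Replacing $(\alpha_i,\beta_i,\gamma_i)$ by $(\alpha_i,\beta_i+\gamma_i,0)$ for $i=1,2$ decreases none of $T_1,T_2,T_3,T_4$.
\item The messages $U_1,V_1,U_2,V_2$ suffice.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appC}. The transfer of power is that of \cite{SB}, but we make it at one transmitter at a time.
\end{IEEEproof}

\begin{corollary}\label{cor1}
If
\begin{equation}
h_1^2(1+h_2^2P_2)\le1\quad\text{and}\quad h_2^2(1+h_1^2P_1)\le1,
\label{vw}
\end{equation}
then $U_1,U_2$ suffice.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{appD}.
\end{IEEEproof}

The condition used in \cite{SB} is $h_1(1+h_2^2P_2)+h_2(1+h_1^2P_1)\le1$. It forces $h_1,h_2\le1$ and therefore implies (\ref{vw}). For the IC, it is known that common messages do not raise the Han-Kobayashi sum rate under very weak interference \cite{LNX}. Our monotonicity argument appears for the symmetric IC in \cite[Thm.~1]{MMJ}.

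\subsection{Strong Interference}
\begin{theorem}\label{th4}
Let $h_1,h_2\ge1$. Replacing $(\alpha_i,\beta_i,\gamma_i)$ by $(0,\alpha_i+\beta_i,\gamma_i)$ for $i=1,2$ decreases none of $T_1,T_2,T_3,T_4$, and the messages $W_1,V_1,W_2,V_2$ suffice.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

\subsection{Very Strong Interference}
\begin{corollary}\label{cor2}
If
\begin{equation}
h_1^2\ge1+P_2\quad\text{and}\quad h_2^2\ge1+P_1,
\label{vs}
\end{equation}
then $W_1,W_2$ suffice.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{appD}.
\end{IEEEproof}

Condition (\ref{vs}) defines the very strong interference regime. In \cite{SB}, this conclusion is reached on its sub-region $(1+P_2)/h_1+(1+P_1)/h_2\le1$. The two corollaries correspond to each other under the change of variables in \cite[Sec.~V-C]{SB}.

\section{Conclusions}
The low, mixed, and strong interference results of \cite{SB} for $\mathcal{R}_{GIN}$ have a common cause. When a receiver also decodes the remaining layers that favor it, the chain rule shows that the gain covers the cost. One further monotonicity step removes the common messages under (\ref{vw}) and throughout very strong interference.

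\appendices
\section{Proof of Theorem \ref{th1}}
\label{appA}
The sets $M_1\setminus B_1$ and $M_2\setminus B_2$ partition the six layers, so adding their two constraints gives $S\le T$.

For attainment, let
\begin{gather*}
a=\min_j I(V_1;Y_j|V_2),\qquad b=\min_j I(V_2;Y_j|V_1),\\
c=\min_j I(V;Y_j).
\end{gather*}
Choose $R_{V_1}\in[0,a]$ and $R_{V_2}\in[0,b]$ with sum $\min\{a+b,c\}$, and set
\begin{align*}
R_{U_1}&=I(U_1;Y_1|V), & R_{W_2}&=I(W_2;Y_1|V,U_1),\\
R_{U_2}&=I(U_2;Y_2|V), & R_{W_1}&=I(W_1;Y_2|V,U_2).
\end{align*}
To check (\ref{region}), expand its right side by the chain rule. Take $A\cap V$ first, then the $U$ layer and then the $W$ layer, if they lie in $A$. By (\ref{cond}), each term is at least the total rate of the layers it measures.

The private rates add up to $p=I(M_1;Y_1|V)+I(M_2;Y_2|V)$, and
\[
T=p+I(V;Y_1|B_1)+I(V;Y_2|B_2).
\]
Thus $p+c$ is $T_1$ or $T_2$. If $a$ and $b$ are attained at different receivers, then $p+a+b$ is $T_3$ or $T_4$. If both are attained at $Rx_j$, then $a+b\ge I(V_1;Y_j)+I(V_2;Y_j|V_1)\ge c$. In either case, $S=p+\min\{a+b,c\}$ equals one of the $T_i$.

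\section{Proof of Lemma \ref{lem}}
\label{appB}
The other receiver already decodes $L$. Hence $B_i\subseteq M_i$ for $i=1,2$, both before and after the change, and so $T=\sum_i[I(M_i;Y_i)-I(B_i;Y_i)]$. By the chain rule, the change in $T$ is
\begin{multline*}
I(L;Y_k|M_k)-I(L;Y_j|B_j)\\
\ge I(L;Y_k|M_k)-I(L;Y_j|M_k)\ge0.
\end{multline*}
The first inequality is (\ref{cond}), since $B_j\subseteq V\subseteq M_k$. The second follows from (\ref{snr}): by hypothesis, $s$ is at least as large at $Rx_k$ as at $Rx_j$, and $n$ is no larger.

\section{Proofs of Theorems \ref{th2}--\ref{th4}}
\label{appC}
\noindent\emph{Theorem \ref{th2}:} By symmetry, consider statement (1). Both $U_1$ and $W_2$ favor $Rx_2$. Apply Lemma \ref{lem} to $T_1$ with $k=2$, $j=1$ and $L=\{U_1,W_2\}$. Then $B_1$ becomes $M_1$, and $M_2$ becomes the set of all layers. Hence
\[
S\le T_1\le 0+I(X_1,X_2;Y_2)=C(h_1^2P_1+P_2).
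\]
For $\gamma_1=\alpha_2=1$, all four $T_i$ equal this value, so it is attained.

\medskip
\noindent\emph{Theorem \ref{th3}:} Here $W_1$ favors $Rx_1$ and $U_2$ favors $Rx_2$. Giving the power of $W_1$ to $V_1$ replaces the pair $(V_1,W_1)$ by $(V_1+W_1,0)$. By (\ref{snr}), this has the same effect on (\ref{T}) as putting $W_1$ into every set that contains $V_1$. It is already in $M_2$, so it is added to $M_1$ and to one $B_j$. By Lemma \ref{lem} with $k=1$ and $L=\{W_1\}$, no $T_i$ decreases.

Repeat this on the new power split with $k=2$ and $L=\{W_2\}$, giving the power of $W_2$ to $V_2$. This proves statement (1). Applying it to an optimal split gives statement (2).

\medskip
\noindent\emph{Theorem \ref{th4}:} Now the layers of $Tx_2$ favor $Rx_1$, and those of $Tx_1$ favor $Rx_2$. Use the same argument, giving the power of $U_2$ to $V_2$ ($k=1$, $L=\{U_2\}$) and then that of $U_1$ to $V_1$ ($k=2$, $L=\{U_1\}$).

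\section{Proofs of Corollaries \ref{cor1} and \ref{cor2}}
\label{appD}
For $u,v\ge0$ with $uv\le1$, the fraction $(u+x)/(1+vx)$ is non-decreasing in $x\ge0$.

Condition (\ref{vw}) implies $h_1,h_2\le1$, so Theorem \ref{th3} lets us take $\gamma_1=\gamma_2=0$. Write out $T_3$ by (\ref{snr}) and exchange the two denominators:
\[
2^{2T_3}=\frac{1+h_2^2P_2+\alpha_1P_1}{1+h_1^2\alpha_1P_1}\cdot
\frac{1+h_1^2P_1+\alpha_2P_2}{1+h_2^2\alpha_2P_2}.
\]
By (\ref{vw}), both factors are largest at $\alpha_1=\alpha_2=1$.

Under (\ref{vs}), Theorem \ref{th4} lets us take $\alpha_1=\alpha_2=0$, and in the same way
\[
2^{2T_4}=\frac{1+P_2+h_1^2\gamma_1P_1}{1+\gamma_1P_1}\cdot
\frac{1+P_1+h_2^2\gamma_2P_2}{1+\gamma_2P_2}.
\]
Taking $x=h_i^2\gamma_iP_i$ and $v=h_i^{-2}$, we see from (\ref{vs}) that both factors are largest at $\gamma_1=\gamma_2=1$.

In each case the maximizing split has $V_1=V_2=0$. The four $T_i$ therefore coincide there, and by Theorem \ref{th1} the bound is attained.

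\end{document}
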